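# Fixed-Size Multi-Environment POMDPs: Planning in Time Polylogarithmic in the Horizon with Bounded Memory or Predictable Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-environment POMDP (ME-POMDP) asks for one policy that performs well in each of $n$ candidate POMDPs. Even on fixed state, action, and observation spaces, general guarantees for approximate planning are polynomial in the horizon $H$, with a degree that grows with $n$. On fixed spaces, we replace $H$ by $\log H$ for two classes of policies, with no assumption on mixing or on the smallest probability. Errors $\varepsilon$ are additive, on values normalized to $[0,1]$. First, we compute an $\varepsilon$-optimal policy among time-dependent controllers with a fixed number of memory nodes in time $(\log H/\varepsilon)^{O(n)}$, up to a polynomial in the input size. Second, for discounted models, we compete with every history-dependent policy whose observations can be predicted with $k$ expected errors, at an extra factor $(k+1)^{O(n)}$. In blind models, both methods are $\varepsilon$-optimal among all policies. We also show that, for bounded-memory controllers, any set of environments has $(\log H/\varepsilon)^{O(1)}$ representatives, which gives quasi-polynomial time for arbitrary $n$. Polylogarithmically many representatives are necessary, and so is quasi-polynomial time under the exponential time hypothesis.

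## 1 Introduction

Partially observable Markov decision processes (POMDPs) describe an agent that controls a system whose state it cannot see. When experts propose different models of that system, the agent needs a policy that works for all of them. Bovy et al. [1] formalize this task with *multi-environment POMDPs* (ME-POMDPs). They move the environment into the hidden state and combine value iteration with linear programming. The main limitation they report is the growth of the running time with the number of environments.

The known guarantees show how this cost arises. Value iteration makes an error at each of $H$ steps, so it represents beliefs with precision $\varepsilon/\mathrm{poly}(H)$. With $n$ environments and state space $S$, that takes $(H/\varepsilon)^{O(n|S|)}$ belief points [7, 8]. Each additional expert thus multiplies the cost by a power of the horizon. Long horizons occur even in very small models. In wildlife management, for instance, daily interventions influence a population over decades, while surveys are rare. If the horizon or discount factor is written in binary, the bound is exponential in the input size even for a model of fixed size.

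**Contributions.** We show that, on fixed spaces, bounded memory or predictable observations reduce the dependence on the horizon from polynomial to polylogarithmic. Table 1 lists the bounds.

1. **Reduction to few environments.** For time-dependent controllers with a fixed number of nodes, every set of environments, finite or not, has polylogarithmically many representatives (Theorem 1).

2. **Polylogarithmic-time algorithms.** We approximate the set of values of all length-$H$ products of given stochastic matrices of fixed size in time polylogarithmic in $H$ (Theorem 2). This yields robust planners for bounded-memory controllers (Theorem 3) and, in discounted models, for policies with predictable observations (Theorem 4). For a fixed number of environments, and a fixed number of prediction errors in the second case, these are fully polynomial approximation schemes with the horizon in binary.

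3. **Lower bounds.** No fixed power of $\log H$ bounds the number of representatives on all spaces. Under the exponential time hypothesis (ETH), the exponent $O(n)$ is nearly optimal (Theorem 5). The number of representatives must grow with $H$ even when no positive probability is small (Theorem 6).

| Policies | Setting | Running time |
|---|---|---|
| Bounded memory | fixed spaces | $\Lambda^{O(n)}$, and also $2^{\Lambda^{O(1)}}$ |
| $k$-predictable | fixed spaces, discounted | $((k+1)\Lambda)^{O(n)}$ |
| All | blind, any spaces | $\Lambda^{O(n\lvert S\rvert^3)}$ |

*Table 1: Upper bounds, omitting a polynomial in the input size. Here $\Lambda=(2+\log H)/\varepsilon$, and $H$ is read as $1/(1-\gamma)$ for infinite horizons.*

## 2 Related Work

Exact finite-horizon planning in ME-POMDPs is PSPACE-complete with the horizon in unary [3]. It is NP-complete for blind models and $\exists\mathbb R$-complete for time-dependent finite-state controllers [2]. We approximate the latter two problems. Gradient methods also optimize robust controllers [4], but do not guarantee global optimality.

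Grid-based and point-based methods [7, 8] and covering-number bounds [9] use a precision polynomial in the horizon. Golowich et al. [10] plan in quasi-polynomial time when observations are sufficiently informative. Without a horizon, values are approximable when the environments are fully observable [5] or posterior-deterministic [6], but not for blind models in general [11]. In contrast, our results keep the horizon and allow arbitrary hidden dynamics.

Relative perturbations of probabilities have horizon-independent effects in fully observable models [12], which has been used for learning [13]. We need a bound for products of *different* matrices. It comes from the coin theorem for branching programs of Brody and Verbin [14] and Steinberger [15]. Lemma 1 restates their theorem, and our proof of it follows theirs. Charging one error per level of a recursion also appears in the analysis of pseudorandom generators [14, 16], and pruning on a geometric grid is standard [17]. To our knowledge, their combination into a planning algorithm and the resulting theorems are new.

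## 3 Preliminaries

We write $\Delta(X)$ for the distributions on a finite set $X$, $[n]$ for $\{1,\dots,n\}$, and $\log$ for the binary logarithm.

### 3.1 Multi-Environment POMDPs

**Definition 1 (ME-POMDP [1]).** An ME-POMDP $\mathcal M$ has finite spaces $S,A,Z$ of states, actions, and observations, a discount factor $\gamma\in[0,1]$, a horizon $H\in\mathbb N\cup\{\infty\}$, and $n$ environments. Environment $i$ consists of $T_i\colon S\times A\to\Delta(S)$, $O_i\colon S\times A\to\Delta(Z)$, $R_i\colon S\times A\to[0,1]$, and $b_i\in\Delta(S)$. If $H=\infty$, then $\gamma<1$.

In environment $i$, we have $s_1\sim b_i$, $s_{t+1}\sim T_i(s_t,a_t)$, and $z_t\sim O_i(s_{t+1},a_t)$. A policy $\pi$ maps histories of actions and observations to $\Delta(A)$. Its normalized value is

$$V_i^\pi=\frac1W\,\mathbb E_i^\pi\Big[\sum_{t=1}^H\gamma^{t-1}R_i(s_t,a_t)\Big],\qquad W=\sum_{t=1}^H\gamma^{t-1},$$

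and its *robust value* is $\min_iV_i^\pi$. The model is *blind* if $|Z|=1$.

All numbers, including $H$, are encoded in binary, and $|\mathcal M|$ is the input size. Throughout, $1/\varepsilon\ge2$ is an integer. We set

$$\Lambda=(2+\log H)/\varepsilon,$$

with $1/(1-\gamma)$ in place of $H$ when $H=\infty$.

### 3.2 Policy Classes

**Definition 2 (Controller).** A *rule* on $m$ nodes is a pair $\rho=(\psi,\mu)$ with $\psi\colon[m]\to\Delta(A)$ and $\mu\colon[m]\times A\times Z\to\Delta([m])$. An *$m$-node controller* consists of an initial distribution $\iota\in\Delta([m])$ and a rule $\rho_t$ for each time $t$. In node $q$ at time $t$, it draws $a_t\sim\psi_t(q)$, observes $z_t$, and moves to a node drawn from $\mu_t(q,a_t,z_t)$.

These are the time-dependent controllers of [2]. The clock does not count toward the memory. A *mixture* draws one controller before the first step.

**Definition 3 (Predictable policy).** Let $H=\infty$ and let $k\ge0$ be an integer. A policy $\sigma$ is *$k$-predictable* if some function $\varphi$ of the history $h_{t-1}$ and the current action satisfies

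$$\mathbb E_i^\sigma\Big[\sum_{t\ge1}\gamma^{t-1}\mathbf 1\{z_t\ne\varphi(h_{t-1},a_t)\}\Big]\le k\qquad\text{for all }i.$$

Such a policy may use unbounded memory. For example, if only a survey action returns a nontrivial observation, every policy with at most $k$ surveys is $k$-predictable. If the only nontrivial observations are alarms, with total probability at most $k(1-\gamma)$ per step, then all policies are.

**Problem 1.** Given $\mathcal M$, $\varepsilon$, and a class of policies, find a policy whose robust value is at most $\varepsilon$ below that of every policy in the class.

## 4 Relative Errors and Reductions

We first bound the effect of relative errors on a long matrix product. We then express the value of a controller as such a product and deduce that few environments suffice.

### 4.1 Perturbing Long Products

For nonnegative arrays $x,y$ of the same shape and $\tau>0$, define the metric

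$$d_\tau(x,y)=\max_j\Big|\ln\frac{x_j+\tau}{y_j+\tau}\Big|.$$

It measures relative error and discounts entries far below $\tau$. For finite $H$, let $\ell=\lceil2\log H\rceil+2$, so that $2\le\ell\le\Lambda$.

**Lemma 1 (after [14, 15]).** *Let $P_1,\dots,P_N$ and $P'_1,\dots,P'_N$ be stochastic $w\times w$ matrices with $N\le H$ and $d_\tau(P_t,P'_t)\le\eta\le1$ for all $t$. For every $b\in\Delta([w])$ and $u\in[0,1]^w$,*

$$|bP_1\cdots P_Nu-bP'_1\cdots P'_Nu|\le4\eta\,\ell^{\,w-1}+2Hw\tau .$$

The threshold $\tau$ must be polynomially small in $H$, but the relative error $\eta$ need only be polylogarithmically small. The interval $[0,1]$ splits into $O(\eta^{-1}\log(2/\tau))$ cells of $d_\tau$-diameter $\eta$. Hence each matrix entry has only polylogarithmically many relevant values.

### 4.2 Controllers as Products

We track the state and the node together, and we record the reward in two absorbing states, win and lose.

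**Lemma 2.** *Let $H$ be finite and $w=|S|m+2$. There are a number $g\in[\varepsilon/2,\varepsilon]$, depending only on $\gamma,H,\varepsilon$, and stochastic $w\times w$ matrices $P^i(\rho)$ with the following properties.*

*(a) Every $m$-node controller $\pi$ satisfies*
$$\big|V_i^\pi-g^{-1}(b_i\times\iota)\,P^i(\rho_1)\cdots P^i(\rho_H)\,\mathbf 1_{\rm win}\big|\le\varepsilon .$$

*(b) Let $\eta,\tau\in(0,1]$ and $\zeta=\eta\tau/(15(|A||Z|+1))$. If the array $(T_i,O_i,R_i,1-R_i,\psi,\mu)$ changes by at most $\eta$ in $d_\zeta$, then $P^i(\rho)$ changes by at most $5\eta$ in $d_\tau$.*

### 4.3 Few Environments Suffice

By Lemmas 1 and 2, two environments whose parameters lie in the same cells give every controller nearly the same value. We therefore keep one environment per combination of cells.

**Theorem 1.** *Fix $S,A,Z,m$. There is a constant $c$ such that, for all $\gamma,H,\varepsilon$, every set $E$ of environments has a subset $E'$ of size at most $\Lambda^c$ with the following property. For each $i\in E$ there is $j\in E'$ with $|V_i^\pi-V_j^\pi|\le\varepsilon$ for all $m$-node controllers $\pi$. For an ME-POMDP $\mathcal M$, such a subset is computable in time $\mathrm{poly}(|\mathcal M|)\,\Lambda^c$.*

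The set $E$ may be infinite. For these controllers, continuous static uncertainty thus reduces to an ME-POMDP with polylogarithmically many environments. Taking $E$ to be all environments gives a consequence for learning.

**Corollary 1.** *Fix $S,A,Z,m$. For all $\gamma,\varepsilon$ and finite $H$, there is a list of $\Lambda^{O(1)}$ controllers that contains, for every POMDP on these spaces, one that is $\varepsilon$-optimal among $m$-node controllers. In an unknown POMDP, $\Lambda^{O(1)}$ episodes with observed returns suffice to find such a controller with probability $0.99$.*

The proofs for this section are in Appendix A.1.

## 5 Algorithms for Long Horizons

We give one procedure for sets of matrix products and then apply it to both policy classes.

### 5.1 Covering Products by Repeated Squaring

Let $\mathcal P$ be a finite set of $n$-tuples $P=(P^1,\dots,P^n)$ of rational stochastic $w\times w$ matrices, with $w\ge2$. We multiply tuples componentwise. Given $b_i\in\Delta([w])$ and $u_i\in[0,1]^w$, the *value* of a word $\omega=P_1\cdots P_N$ is the vector with entries $\mathrm{val}(\omega)_i=b_iP_1^i\cdots P_N^iu_i$.

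Algorithm 1 builds words of length $H$ by repeated squaring and prunes after every multiplication.

> **Algorithm 1: Square and prune**
>
> 1. Set $\eta=\varepsilon/(8\ell^w)$, $\tau=\varepsilon/(4\ell Hw)$, and $G=2w/(\eta\tau)$.
> 2. Choose $1=N_0<\dots<N_r=H$ with $N_{j+1}\in\{2N_j,N_j+1\}$ and $r\le2\log H$.
> 3. Set $\mathcal X_0=\mathrm{Prune}(\mathcal P)$.
> 4. For $j=0,\dots,r-1$, set $\mathcal X_{j+1}=\mathrm{Prune}(\mathcal X_j\mathcal X_j)$ if $N_{j+1}=2N_j$, and $\mathcal X_{j+1}=\mathrm{Prune}(\mathcal X_j\mathcal X_0)$ otherwise.
> 5. For each $X\in\mathcal X_r$, return $\mathrm{val}(X)$ and the word obtained by recursively expanding $X$ into its parents.
>
> **Prune.** Round all entries down to multiples of $1/G$, and add each row's deficit to its first entry. Label each entry $x$ by $\lfloor\log_{1+\eta/2}(1+x/\tau)\rfloor$. Keep one rounded tuple for each array of labels, and record the one or two factors it came from as its parents.

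A rounded matrix from an early level is used up to $H$ times, so its error appears to grow by a factor $H$. However, one level of the algorithm perturbs disjoint blocks of the final product, and Lemma 1 bounds all those perturbations together. The errors of the $O(\log H)$ levels then add.

**Theorem 2.** *Algorithm 1 returns $\Lambda^{O(nw^3)}$ pairs $(y,\omega)$, with $\omega\in\mathcal P^H$, such that:*

*(a) each pair satisfies $\|y-\mathrm{val}(\omega)\|_\infty\le\varepsilon$;*

*(b) each $\omega^*\in\mathcal P^H$ satisfies $\|y-\mathrm{val}(\omega^*)\|_\infty\le\varepsilon$ for some returned $y$.*

*The running time is $\Lambda^{O(nw^3)}$ times a polynomial in the input size.*

The words are stored through their parent pointers, so the $t$-th letter takes $O(\log H)$ lookups. For $n=1$, Theorem 2 approximates the best acceptance probability of a fixed-size probabilistic automaton on words of length $H$ in time polynomial in $\log H$.

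### 5.2 Bounded-Memory Controllers

We apply Algorithm 1 to the matrices of Lemma 2, with rules taken from a grid. From the resulting set $Y$ of value vectors, we either select the vector with the largest minimum entry or, as in [1], solve the linear program

$$\max_{\lambda\in\Delta(Y)}\ \min_{i}\ \sum_{y\in Y}\lambda(y)\,y_i.\tag{1}$$

**Theorem 3.** *Fix $S,A,Z,m$. There are a constant $c$ and a deterministic algorithm that, in time*

$$\mathrm{poly}(|\mathcal M|)\cdot\Lambda^{c\min(n,\Lambda^c)},$$

*returns an $m$-node controller that solves Problem 1 for $m$-node controllers, and a mixture that solves it for mixtures of $m$-node controllers. It also returns their robust values within $\varepsilon$.*

For fixed $n$, the time is polynomial in $|\mathcal M|$ and $1/\varepsilon$. Since $(\log H)^K\le f(K)H$ for some function $f$, the problem with unary horizon is fixed-parameter tractable in $|S|,|A|,|Z|,m,n$, and $1/\varepsilon$.

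In a blind model, every policy is a mixture of action sequences, so the restriction on memory disappears.

**Corollary 2.** *In blind ME-POMDPs, Problem 1 is solvable for the class of all policies in time $\mathrm{poly}(|\mathcal M|)\,\Lambda^{O(n|S|^3)}$.*

### 5.3 Policies with Predictable Observations

Until its first prediction error, a deterministic policy follows a fixed word of actions and predictions. We summarize its behavior after that error by a vector of continuation values. One call to Algorithm 1 then performs a backup across an entire stretch of correct predictions. The number of backups depends on the number of errors rather than on the horizon.

**Theorem 4.** *Fix $S,A,Z$. Given $k$, $\varepsilon$, and an ME-POMDP with $H=\infty$, a deterministic algorithm solves Problem 1 for the class of $k$-predictable policies in time $\mathrm{poly}(|\mathcal M|)\,((k+1)\Lambda)^{O(n)}$.*

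The algorithm is not given the predictor $\varphi$. Its output need not be $k$-predictable, and it is $\varepsilon$-optimal among all policies whenever some optimal policy is $k$-predictable. The proofs for this section are in Appendix A.2.

## 6 Lower Bounds

We show that the form of Theorems 1 and 3 is necessary, already for blind models with $\gamma=1$. Each environment checks one clause of a formula, as in [18]. Since the spaces are fixed, we encode the names of the variables in the time scales of the transitions.

**Theorem 5.** *There is $\varepsilon_0>0$ such that, for every integer $c\ge1$, there are fixed spaces with $|Z|=1$ on which the following hold.*

*(a) For infinitely many $H$, some ME-POMDP gives every policy robust value at most $0.9$, although any $(\log H)^c$ of its environments have a common action sequence of value at least $0.98$.*

*(b) Approximating the optimal robust value within $\varepsilon_0$ is NP-hard. Under ETH, it is impossible in time $\mathrm{poly}(|\mathcal M|,H)\,2^{(\log H)^c}$, and in time $\mathrm{poly}(|\mathcal M|,H)\,(\log H)^{n^{1-\nu}}$ for any constant $\nu>0$.*

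*Both claims also hold with policies restricted to $m$-node controllers, for any $m\ge1$.*

This construction uses very small probabilities. Our last result shows that bounding probabilities away from zero does not make the number of representatives independent of the horizon.

**Theorem 6.** *For every $\delta>0$, there is a family of blind POMDPs on common finite spaces, indexed by $\theta\in[\frac13,\frac23]^3$, with the following properties.*

*(a) The transition functions share their support, and all positive probabilities exceed a positive constant.*

*(b) For every finite $H$ and every policy $\pi$, $\inf_\theta V_\theta^\pi\le\delta$.*

*(c) For every $n$, there is $H_n$ such that, for finite $H\ge H_n$, any $n$ members have a common action sequence of value at least $1-\delta$.*

A fixed sample of environments can therefore overestimate the robust value by almost the whole range of rewards. The proofs are in Appendix A.3.

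## 7 Conclusion

On fixed spaces, robust planning with bounded memory or predictable observations takes time polynomial in the logarithm of the horizon for any fixed number of environments. For bounded memory, polylogarithmically many environments represent any model uncertainty, and in the worst case that many are needed.

**Limitations.** We do not settle the case of unrestricted policies with frequent unpredictable observations. A policy that counts observations can detect parameter changes of order $H^{-1/2}$, so Theorem 1 does not extend to it. Whether that case admits polylogarithmic-time planning remains open. Our exponents are also large, and we make no claim of practical speed.

## A Complete Proofs

For Theorems 1, 3, and 4 and the corollaries, it suffices to obtain error $O(\varepsilon)$, since we can divide $\varepsilon$ by a constant. Replacing $H=\infty$ by $\lceil\ln(1/\varepsilon)/(1-\gamma)\rceil$ changes every value by at most $\varepsilon$ and $\Lambda$ by at most a constant power. We thus assume that $H$ is finite, except in Theorem 4.

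### A.1 Proofs from Section 4

**Proof of Lemma 1.** We first prove a bound for branching programs and then transfer it to matrices.

*Branching programs.* A program of width $w$ and length $N\le H$ has a start state in $[w]$, maps $f_t^+,f_t^-\colon[w]\to[w]$, and an output function $[w]\to[0,1]$. On input $x\in\{\pm1\}^N$, it applies $f_1^{x_1},\dots,f_N^{x_N}$ in order and returns the output $F(x)$ of the last state. For uniform $x$, let

$$D(F)=\sum_t\mathbb E[x_tF(x)].$$

Each term is at most $1/2$. Let $\lambda_w$ be the supremum of $D$ over all these programs. Exchanging signs shows $|D|\le\lambda_w$, and clearly $\lambda_1=0$. We claim that

$$\lambda_w\le\ell(\lambda_{w-1}+1).\tag{2}$$

Let $p_t$ be the law of the state after $t$ steps, and let $\alpha_t(s)$ be the expected output from state $s$ at that time. Then

$$\mathbb E[x_tF]=\tfrac12\sum_sp_{t-1}(s)\big(\alpha_t(f_t^+(s))-\alpha_t(f_t^-(s))\big).$$

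Swapping $f_t^+(s)$ and $f_t^-(s)$ for a pair $(t,s)$ changes none of the $p_t$ or $\alpha_t$. For each $t$, order the states by $\alpha_t$, breaking ties arbitrarily. Without decreasing $D$, we may assume that $f_t^-(s)$ precedes or equals $f_t^+(s)$ for every $s$. If both maps are bijections, summing the positions of their images shows that they are equal.

Call step $t$ *active* if its two maps differ. Other steps contribute zero to $D$, and each active step has at least one non-surjective map. Number the active steps consecutively, and split them into $\ell$ residue classes modulo $\ell$.

Consider a nonempty class $t_1<\dots<t_r$. The term for $t_r$ is at most $1/2$. Condition on all bits except $x_{t_1},\dots,x_{t_{r-1}}$. Between $t_j$ and $t_{j+1}$ lie $\ell-1$ active steps. With probability at least $1-H2^{-(\ell-1)}\ge1-1/H$, each of these gaps applies a non-surjective map.

On that event, the state directly after such a map lies in a set of size at most $w-1$. Using these sets as layers gives a program of width $w-1$ in the remaining bits, so their terms sum to at most $\lambda_{w-1}$. Off that event, they sum to at most $H/2$. The class therefore contributes at most $\frac12+\lambda_{w-1}+\frac12$, which proves (2). Consequently $\lambda_w\le\ell+\dots+\ell^{w-1}\le2\ell^{w-1}$.

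*Matrices.* Let $J$ be the all-ones matrix, and put $\tilde P_t=(P_t+\tau J)/(1+w\tau)$. Define $\tilde P'_t$ likewise. Each row moves by at most $w\tau$ in total variation, so each of the two products changes by at most $Hw\tau$.

The difference $E_t=\tilde P'_t-\tilde P_t$ has zero row sums and satisfies, entrywise,

$$|E_t|\le(e^\eta-1)\min(\tilde P_t,\tilde P'_t)\le2\eta\min(\tilde P_t,\tilde P'_t).$$

For $\theta\in[0,1]$, let $P_t(\theta)=\tilde P_t+\theta E_t$. The matrices $Q_t^\pm=P_t(\theta)\pm E_t/(2\eta)$ are then stochastic. The product rule gives

$$\frac{d}{d\theta}\,bP_1(\theta)\cdots P_N(\theta)u=2\eta\sum_t\mathbb E\big[x_t\,bQ_1^{x_1}\cdots Q_N^{x_N}u\big].$$

Every stochastic matrix is an average of deterministic maps. Drawing the start state and all these maps independently expresses the sum as an average of values $D(F)$. The derivative is thus at most $4\eta\ell^{w-1}$ in absolute value. Integrating over $\theta$ completes the proof. $\square$

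**Proof of Lemma 2.** Let $\bar W=\min(H,1/(1-\gamma))$, with $1/0=\infty$. Then $\bar W/2\le W\le\bar W$. Put $\kappa=\varepsilon/\bar W$ and $g=\kappa W$.

The matrix $P^i(\rho)$ acts on $(S\times[m])\cup\{\mathrm{win},\mathrm{lose}\}$, and the last two states are absorbing. Its row $(s,q)$ has entries

$$
\begin{aligned}
(s',q')&:\ \gamma(1-\kappa)\sum_{a,z}\psi(q)(a)\,T_i(s,a)(s')\,O_i(s',a)(z)\,\mu(q,a,z)(q'),\\
\mathrm{win}&:\ \kappa\sum_a\psi(q)(a)\,R_i(s,a),\\
\mathrm{lose}&:\ (1-\kappa)(1-\gamma)+\kappa\sum_a\psi(q)(a)\,(1-R_i(s,a)).
\end{aligned}
$$

For (a), the probability of reaching win within $H$ steps is

$$\kappa\sum_{t=1}^H\gamma^{t-1}(1-\kappa)^{t-1}\,\mathbb E_i^\pi[R_i(s_t,a_t)].$$

It differs from $gV_i^\pi$ by at most $\kappa^2\sum_{t\le H}t\gamma^{t-1}\le\kappa^2W^2=g^2$. Now divide by $g\le\varepsilon$.

For (b), each entry is a polynomial $F$ in the listed parameters. It has degree at most four, coefficients in $[0,1]$, and at most $K=|A||Z|+1$ monomials. If $d_\zeta(x,x')\le\eta$, then $x'\le e^\eta(x+\zeta)$ entrywise. Hence

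$$F(x')\le e^{4\eta}(F(x)+15K\zeta)=e^{4\eta}(F(x)+\eta\tau).$$

It follows that $F(x')+\tau\le e^{5\eta}(F(x)+\tau)$. The reverse inequality follows by symmetry. $\square$

**Proof of Theorem 1.** Let $w=|S|m+2$, and set

$$\eta=\varepsilon^2/\ell^w,\qquad\tau=\varepsilon^2/(Hw),\tag{3}$$

with $\zeta$ as in Lemma 2. Label each entry $x$ of $T_i,O_i,R_i,1-R_i$ by $\lfloor\log_{1+\eta}(1+x/\zeta)\rfloor$. Label each entry $x$ of $b_i$ by $\lfloor x|S|/\varepsilon\rfloor$. There are constantly many entries, each with $\Lambda^{O(1)}$ possible labels. Keep one environment for each array of labels.

For two environments with equal labels, Lemma 2(b) puts the matrices of every rule within $5\eta\le1$ in $d_\tau$. By Lemma 1, their products from a common initial distribution differ by $O(\varepsilon^2)$. By Lemma 2(a), the values differ by $O(\varepsilon)$. Changing the initial distribution adds at most $\varepsilon$. $\square$

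**Proof of Corollary 1.** Apply Theorem 1 to all environments, and choose an $\varepsilon$-optimal controller for each representative. It is $3\varepsilon$-optimal in every environment represented. Run each listed controller $O(\varepsilon^{-2}\log\Lambda)$ times and select the best empirical mean. Hoeffding's inequality and a union bound give the claim. $\square$

### A.2 Proofs from Section 5

**Proof of Theorem 2.** Rounding changes each entry by at most $w/G=\eta\tau/2$, and hence by at most $\eta/2$ in $d_\tau$. Entries with the same label are within $\eta/2$. Thus Prune has two properties: every input tuple is within $\eta$ of a kept tuple, and every kept tuple is within $\eta$ of the product of its parents.

Introduce symbols $\mathsf X_0,\dots,\mathsf X_r$, with $\mathsf X_{j+1}\to\mathsf X_j\mathsf X_j$ or $\mathsf X_{j+1}\to\mathsf X_j\mathsf X_0$ according to step 4. Define *pattern* $r$ to be $\mathsf X_r$. Obtain pattern $j$ from pattern $j+1$ by rewriting every occurrence of $\mathsf X_{j+1}$. Pattern $0$ is $\mathsf X_0^H$, and no pattern has more than $H$ symbols. A *filling* replaces each occurrence of each $\mathsf X_j$ by an element of $\mathcal X_j$, with no consistency required between occurrences.

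Take a filling of pattern $j$. Multiply each pair of factors that arose from one symbol $\mathsf X_{j+1}$, which leaves the value unchanged. Then replace each such product by a kept tuple within $\eta$. This gives a filling of pattern $j+1$. By one application of Lemma 1 per coordinate, the value changes by at most

$$4\eta\ell^{w-1}+2Hw\tau=\varepsilon/\ell .$$

Conversely, replacing all level-$(j+1)$ factors in a filling by their parents gives a filling of pattern $j$, with the same bound on the change. The same two statements relate fillings of pattern $0$ to words in $\mathcal P^H$.

There are $r+1\le\ell$ stages. Going down from an element of $\mathcal X_r$ proves (a), and going up from $\omega^*$ proves (b).

Each entry has $O(\eta^{-1}\log(1/\tau))=\Lambda^{O(w)}$ labels, and a tuple has $nw^2$ entries. Hence $|\mathcal X_j|\le\Lambda^{O(nw^3)}$. Stored entries have $O(\log G)$ bits, and labels can be found by comparison with the rational powers of $1+\eta/2$. This gives the running time. $\square$

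**Proof of Theorem 3.** By Theorem 1, we may assume $n\le\Lambda^c$, at a loss of $\varepsilon$ for every controller and mixture. Take $\eta,\tau,\zeta$ as in that proof.

We first discretize distributions on a set of size $d$. Put $\xi=\eta\zeta/(3d)$. Consider all vectors whose entries are numbers $\xi(1+\eta/3)^j\le2$ with $j\ge0$, and normalize them. Given a distribution $p$, round each entry of $p+\xi$ up to this grid and normalize, obtaining $p'$. The normalizing sum lies in $[1,(1+\eta/3)^2]$, so

$$(1+\eta/3)^{-2}p\le p'\le(1+\eta/3)(p+\xi).$$

Thus $d_\zeta(p,p')\le\eta$. Applying this to all distributions in a rule gives $\Lambda^{O(1)}$ grid rules.

By Lemmas 1 and 2, replacing each rule of a controller by a nearby grid rule changes its values by $O(\varepsilon)$. We also restrict $\iota$ to a set of $\Lambda^{O(1)}$ distributions that is $\varepsilon$-dense in total variation.

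For each such $\iota$, run Algorithm 1 with accuracy $\varepsilon^2$ on the tuples $(P^i(\rho))_{i\in[n]}$ of grid rules. Use the initial distributions $b_i\times\iota$ and $u_i=\mathbf 1_{\rm win}$. Divide the returned vectors by $g$, which can be approximated to the required precision by repeated squaring.

Each resulting vector is within $O(\varepsilon)$ of the value vector of its controller. Every $m$-node controller has a value vector within $O(\varepsilon)$ of one of them. Both statements pass to convex combinations. Selecting the best vector, or solving (1), proves the theorem. $\square$

**Proof of Corollary 2.** Use $m=1$ and only the $|A|$ deterministic rules in the preceding proof. Then $w=|S|+2$, and no grid of rules is needed. Every blind policy induces a distribution over action sequences that does not depend on the environment, so (1) optimizes over all policies up to $O(\varepsilon)$. $\square$

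**Proof of Theorem 4.** Put $J=k/\varepsilon+1$, $\delta=\varepsilon/J$, and $H_0=\lceil\ln(1/\delta)/(1-\gamma)\rceil$.

For a deterministic policy $\sigma$ and a predictor $\varphi$, define $\alpha^{\sigma,\varphi,j}(i,s)$ as the normalized value from state $s$ in environment $i$, where the reward at time $t$ counts only if fewer than $j$ of $z_1,\dots,z_{t-1}$ were mispredicted.

We construct finite sets $\Gamma_j\subseteq[0,1]^{[n]\times S}$, with a policy $\pi_\beta$ for each $\beta\in\Gamma_j$, such that:

1. the value of $\pi_\beta$ from each $(i,s)$ is at least $\beta(i,s)-2j\delta$;
2. for all $\sigma,\varphi$, some $\beta\in\Gamma_j$ satisfies $\beta\ge\alpha^{\sigma,\varphi,j}-2j\delta$ entrywise.

Take $\Gamma_0=\{0\}$, with any policy. Given $\Gamma_{j-1}$, a *move* consists of an action $a$, a prediction $\hat z$, and vectors $\beta_z\in\Gamma_{j-1}$ for all $z\ne\hat z$. In environment $i$, it defines a stochastic matrix on $S\cup\{\mathrm{win},\mathrm{lose}\}$ by

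$$
\begin{aligned}
P(s,s')&=\gamma\,T_i(s,a)(s')\,O_i(s',a)(\hat z),\\
P(s,\mathrm{win})&=(1-\gamma)R_i(s,a)+\gamma\sum_{z\ne\hat z}\sum_{s'}T_i(s,a)(s')\,O_i(s',a)(z)\,\beta_z(i,s').
\end{aligned}
$$

The remaining mass goes to lose, and both new states are absorbing. Run Algorithm 1 on all moves, with length $H_0$ and accuracy $\delta$. Use one coordinate for each pair $(i,s)$, starting in $s$ and paying $1$ in win. Let $\Gamma_j$ be the set of returned vectors.

The policy $\pi_\beta$ plays the actions of the word returned with $\beta$. At the first observation $z$ that differs from the prediction, it switches to the policy of that move's vector $\beta_z$. If the word ends first, it continues arbitrarily. The discounted probability of a switch is at most one. By induction, the value of $\pi_\beta$ is at least that of the word minus $2(j-1)\delta$. Theorem 2(a) now gives property 1.

For property 2, follow $\sigma$ along the history in which every prediction of $\varphi$ is correct. This determines $a_t$ and $\hat z_t$. After a first error $z$ at time $t$, the remainder of $(\sigma,\varphi)$ is another deterministic policy with a predictor. Choose $\beta_{t,z}\in\Gamma_{j-1}$ for it by induction. The first $H_0$ of these moves form a word with value at least

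$$\alpha^{\sigma,\varphi,j}-2(j-1)\delta-\gamma^{H_0}.$$

Since $\gamma^{H_0}\le\delta$, Theorem 2(b) gives property 2.

Now let $\sigma$ be $k$-predictable, and let $N_t$ count its errors before time $t$. By Markov's inequality, discarding the rewards after the $J$-th error loses at most

$$(1-\gamma)\sum_t\gamma^{t-1}\,\mathbb E_i^\sigma[N_t]/J\le k/J\le\varepsilon$$

in each environment. Sampling the action for every history in advance writes $\sigma$ as a mixture of deterministic policies. By property 2, the vector $(V_i^\sigma-3\varepsilon)_i$ is therefore dominated by a convex combination of

$$Y=\big\{\big(\textstyle\sum_sb_i(s)\beta(i,s)\big)_{i\in[n]}:\beta\in\Gamma_J\big\}.$$

By property 1, the mixture obtained from (1) has robust value at least $\min_iV_i^\sigma-5\varepsilon$.

Finally, $(2+\log H_0)/\delta\le((k+1)\Lambda)^{O(1)}$. By Theorem 2, every $\Gamma_j$ has size $((k+1)\Lambda)^{O(n)}$, regardless of the size of $\Gamma_{j-1}$. There are at most $|A||Z||\Gamma_{j-1}|^{|Z|}$ moves in each of the $J$ rounds. $\square$

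### A.3 Proofs from Section 6

**Proof of Theorem 5.** Let $d=c+1$ and fix a constant $\delta>0$. Consider a 3-CNF formula with $N$ variables and three distinct variables per clause. Name the variables by distinct points of $[L]^d$, where $L=\lceil N^{1/d}\rceil$. Put $B=\lceil(L^d+d)/\delta\rceil$.

*Construction.* A *register* for a variable $x$ has $d$ flags, initially down, and a latch, initially empty. There are $d+2$ actions:

- Action $\mathsf{tick}_j$, for $j\in[d]$, raises flag $j$ with probability $B^{-2x_j}$.
- Action $\mathsf{set}_v$, for $v\in\{0,1\}$, writes $v$ into the latch if it is empty and all flags are up. It then lowers all flags, whether or not it wrote.

The environment of a clause runs independent registers for its three variables. It pays $1$ whenever some latch holds a value that satisfies the corresponding literal. The spaces depend only on $d$. Put $H_0=L^d(dB^{2L+1}+1)$ and $H=\lceil H_0/\delta\rceil$. The model has polynomial size, and $\log H=O(N^{1/d}\log N)$.

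*Every assignment can be implemented.* Enumerate $y\in[L]^d$ lexicographically. For each $j$, play $\mathsf{tick}_j$ exactly $B^{2y_j+1}$ times. Then play $\mathsf{set}_v$, where $v$ is the value assigned to $y$, or $0$ if $y$ names no variable.

If $y$ precedes $x$, then $y_j<x_j$ for some $j$, so register $x$ latches at stage $y$ with probability at most $1/B$. At stage $y=x$, each flag fails to rise with probability at most $e^{-B}\le1/B$. Thus, by time $H_0$, each register holds its assigned value with probability at least $1-\delta$. Latches never change afterward. Every satisfied clause therefore has value at least $1-2\delta$.

*No policy beats the best assignment on average.* Fix an action sequence and a time. The law of a register's latch depends only on its variable. Draw all $N$ latches independently from these laws, and fill empty latches arbitrarily. The expected reward of a clause is at most the probability that this assignment satisfies it. Averaging over clauses, times, and action sequences bounds every robust value by the largest satisfiable fraction of clauses.

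*Part (a).* Take $\delta=0.01$, and draw $1600N$ clauses independently and uniformly, as in [19]. By Hoeffding's inequality, some assignment satisfies more than $90\%$ of them with probability at most $2^Ne^{-2N}<1/3$.

For $j\le N/(6400e^2)$, some $j$ clauses use fewer than $j$ variables with probability at most

$$\binom{1600N}{j}\binom Nj\Big(\frac jN\Big)^{3j}\le\Big(\frac{1600e^2j}{N}\Big)^j\le4^{-j}.$$

These probabilities sum to at most $1/3$, so some formula avoids both events. By Hall's theorem, any $N/(6400e^2)$ or fewer of its clauses can be matched to distinct variables, and are thus satisfiable. Since $(\log H)^c=o(N)$, part (a) follows.

*Part (b).* We use the PCP theorem of quasi-linear size [20]. It gives a constant $c_0>0$ and a polynomial-time reduction from 3-CNF formulas with $M$ clauses to ones with $M\,\mathrm{polylog}(M)$ clauses, which we may take to have three distinct variables each. Satisfiable formulas stay satisfiable. Unsatisfiable ones become formulas in which at most a fraction $1-c_0$ of the clauses can be satisfied. Under ETH, satisfiability cannot be decided in time $2^{o(M)}$ [21].

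With $\delta=c_0/4$, the optimal robust value is at least $1-c_0/2$ in the first case and at most $1-c_0$ in the second. Accuracy $\varepsilon_0=c_0/5$ distinguishes them. Both running times in the statement are $2^{o(M)}$ on these instances.

All lower bounds on values above use action sequences, and all upper bounds hold for every policy. The claims therefore also hold for $m$-node controllers. $\square$

**Proof of Theorem 6.** We use Rabin's encoding of numbers by words [22] and a race between rare events, as in [23].

*Construction.* Fix a small $p\in(0,1/4]$. A state consists of a mode in $\{\mathrm{wait},\mathrm{test},\mathrm{idle}\}$ and two registers $Y,Y'\in\{0,1\}^3$. There are also absorbing states win and lose, and only win pays reward $1$. The process starts in mode wait with both registers zero. The actions are as follows.

- Action $\mathsf{write}_v$, for $v\in\{0,1\}^3$, overwrites each register by $v$ independently with probability $1/2$.
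- Action $\mathsf{probe}$ keeps mode wait with probability $1/2$ and changes wait to test with probability $p$. It keeps mode test with probability $\frac12\big(1-\frac13\langle\theta-Y,\theta-Y'\rangle\big)$. In all remaining cases, the mode becomes idle.
- Action $\mathsf{end}$ sends wait to lose, test to win, and idle to wait.

The last two actions reset both registers to zero. The only probabilities that depend on $\theta$ lie in $[\frac5{18},\frac{13}{18}]$, which proves (a).

Fix an action sequence. Before each probe, the registers are independent of each other and of the mode. They have a common mean $y\in[0,1]^3$, determined by the preceding writes. Mode test thus survives with probability $\frac12(1-\frac13\|\theta-y\|^2)$.

Split the sequence into *rounds*, each finishing with $\mathsf{end}$. Consider a round with $j$ probes and means $y_1,\dots,y_j$. Given that the process has not yet been absorbed, the round loses with probability $q=2^{-j}$ and wins with probability

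$$2pq\sum_{f=1}^j\ \prod_{t=f+1}^j\Big(1-\tfrac13\|\theta-y_t\|^2\Big).\tag{4}$$

*Part (b).* A product of $r\ge1$ factors in (4) is at most $\exp(-r\|\theta-\bar y\|^2/3)$, where $\bar y$ is the average of their means. Its expectation for uniform $\theta\in[\frac13,\frac23]^3$ is at most $27(3\pi/r)^{3/2}$. This bound is summable in $r$, so the expectation of (4) is at most $Cpq$ for an absolute constant $C$.

Let $q_1,q_2,\dots$ be the losing probabilities of the successive rounds. For every $\theta$, round $h$ is reached with probability at most $\prod_{f<h}(1-q_f)$. Averaged over $\theta$, the probability of ever winning is therefore at most

$$Cp\sum_hq_h\prod_{f<h}(1-q_f)\le Cp .$$

This bound passes to distributions over action sequences. Choosing $p\le\delta/C$ proves (b).

*Part (c).* A write replaces the mean $y$ by $(y+v)/2$. For any $\theta$, we can thus reach $\|\theta-y\|^2\le1/j$ with $O(\log j)$ writes. Using this mean for all $j$ probes of a round makes every product in (4) at least $2/3$. The round then wins in environment $\theta$ with probability at least $pj2^{-j}$.

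For each of the $n$ given environments in turn, repeat its round $\lceil2^j/\sqrt j\rceil$ times. In any one of them, the probability of losing is at most $2n/\sqrt j$, and the probability of remaining unabsorbed is at most $e^{-p\sqrt j}$. Choose $j$ so that these sum to at most $\delta/2$. The length of the sequence is bounded in terms of $n$ and $\delta$ alone. Taking $H_n$ to be $2/\delta$ times that bound proves (c). $\square$
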